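\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\condE}{(\mathrm{E}_\beta)}
\newcommand{\condS}{(\mathrm{S}_\beta)}

\begin{document}

\title{The Entropy Threshold for Asymptotic Normality in Norm of Infinite-Dimensional Convex M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
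\maketitle

\begin{abstract}
We determine the bounded closed convex parameter sets in a Hilbert space on which convex M-estimators obey a central limit theorem in norm. The criterion function need not be differentiable. We assume that its local Lipschitz constant is in $L^p$, $2\le p\le\infty$, and that the population objective has a second order Fr\'echet expansion at the true parameter, with zero gradient and a boundedly invertible Hessian. For $p>2$, the rescaled estimator converges to a projected Gaussian vector in every such model if and only if the metric entropy of the parameter set is $O(\eps^{-(p-2)/(p-1)})$. For $p=2$, this happens if and only if the set is finite-dimensional. On every other set we construct a model whose exact minimizers are not even $\sqrt n$-consistent in norm. For Lipschitz criteria the threshold is $O(1/\eps)$. On symmetric sets at this threshold the limit theorem holds, although uniform local asymptotic normality can fail.
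\end{abstract}

\section{Introduction}

The convexity argument obtains the limit law of an M-estimator from pointwise approximations of the objective function, without smoothness of the criterion. \citet{Takanashi} takes this argument to Hilbert space by means of Mosco convergence, and states asymptotic normality in the weak topology. We ask on which parameter sets the conclusion can be strengthened to the norm topology. The answer is a necessary and sufficient entropy condition.

Throughout, $\Theta$ is a nonempty bounded closed convex subset of a real separable Hilbert space $\HH$. A \emph{model} consists of i.i.d.\ observations $Z,Z_1,Z_2,\dots$ and a real criterion $\rho(\theta,z)$, continuous and convex in $\theta\in\HH$ and integrable in $z$. Put
\[
F_n(\theta)=\frac1n\sum_{i=1}^n\rho(\theta,Z_i),\qquad F_0(\theta)=\EE\rho(\theta,Z).
\]
An \emph{M-estimator} is a measurable $\hat\theta_n\in\Theta$ with $F_n(\hat\theta_n)\le\inf_\Theta F_n+o_P(1/n)$. It is \emph{exact} if it attains the infimum; the minimizer of least norm is one such choice. For $2\le p\le\infty$, we call the model \emph{$p$-regular at $\theta_0\in\Theta$} if the following two conditions hold.
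\begin{enumerate}
\item There is a bounded positive self-adjoint operator $V$ with bounded inverse such that, as $\|h\|\to0$ in $\HH$,
\begin{equation}\label{eq:quad}
F_0(\theta_0+h)=F_0(\theta_0)+\tfrac12\ip{Vh}{h}+o(\|h\|^2).
\end{equation}
\item On a fixed open ball around $\theta_0$, the function $\rho(\cdot,z)$ is $L(z)$-Lipschitz, where $L(Z)\in L^p$.
\end{enumerate}

In finite dimension, $2$-regularity suffices for a limit theorem; see \citet{Haberman}, \citet{Pollard}, \citet{Niemiro}, \citet{HjortPollard} and, for convex constraints, \citet{Brunel}. Results in Hilbert space have used more structure. \citet{Milz} obtains the rate $n^{-1/2}$ when each $\rho(\cdot,z)$ is differentiable and strongly convex. \citet{Aronna} obtain a limit law in norm for a class of smooth, Tikhonov-regularized control problems. When only $F_0$ is strongly convex, the general bounds of \citet{Zhang} need smooth criteria and involve the dimension. On the negative side, \citet{SSSS}, \citet{Feldman} and \citet{BurlaLivni} show that empirical minimizers on a high-dimensional ball can have large risk. These results do not decide the following case.

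\begin{example*}[Sobolev ellipsoid]
For $a>0$ let
\[
\Theta^{(a)}=\Big\{\theta\in\ell_2:\ \sum_j j^{2a}\theta_j^2\le1\Big\}.
\]
Its covering numbers satisfy $\log N(\eps,\Theta^{(a)})\asymp\eps^{-1/a}$. For $a=1$ and a Lipschitz criterion, the usual entropy integral bound \citep[Section 3.2]{vdVW} gives only the rate $n^{-1/3}$. We shall see that the rate is $n^{-1/2}$ in every $\infty$-regular model if $a\ge1$, and that this is false for every $a<1$.
\end{example*}

Let $\beta=(p-2)/(p-1)$, with $\beta=1$ for $p=\infty$. Our entropy condition is
\[
\condE\qquad
\begin{cases}
\log N(\eps,\Theta)=O(\eps^{-\beta})\ \text{ as }\eps\downarrow0, & \text{if }\beta>0,\\
\Theta\text{ is finite-dimensional}, & \text{if }\beta=0.
\end{cases}
\]
We prove the following.
\begin{enumerate}
\item Under $\condE$, in every $p$-regular model, $\sqrt n(\hat\theta_n-\theta_0)$ converges in law in the norm topology. The limit minimizes $\ip{W}{t}+\frac12\ip{Vt}{t}$ over the tangent cone of $\Theta$ at $\theta_0$, where $W$ is Gaussian (Theorem \ref{thm:main}).
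\item If $\condE$ fails, there is a model, $p$-regular at some $\theta_0\in\Theta$, in which no exact M-estimator is $\sqrt n$-consistent in norm. We also characterize the points $\theta_0$ at which such a model exists (Theorem \ref{thm:rootn}).
\item If $p=\infty$ and $\Theta$ is symmetric with entropy of order $1/\eps$, the quadratic approximation of the objective can fail to be uniform on bounded sets of feasible local parameters (Proposition \ref{prop:uniform}). Hence the first result cannot be deduced from uniform convergence.
\end{enumerate}
The models in the second result satisfy Assumptions A--C of \citet{Takanashi}. Taking $p=2$, we see that under those assumptions the weak topology cannot be replaced by the norm topology on any infinite-dimensional $\Theta$, however small its entropy.

The positive result rests on sample splitting. One half of the sample confines the directions in which the objective is nearly flat to a set of small entropy, and the other half excludes these directions. Its variance bound uses the nonnegativity of Bregman divergences, as do \citet{Carmon}. The counterexample borrows two devices: random subsets of a code, from \citet{Feldman}, and a linear noise term that records the sample and is read by a convex link function, from \citet{BurlaLivni}. Our construction differs from theirs in that it is a single model for all $n$, satisfies \eqref{eq:quad}, and fits inside any set that violates $\condE$.

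Our characterization concerns all regular models on a given set, so a particular criterion may behave well on a larger set. Bounded invertibility of $V$ is a hypothesis. It excludes regression on a square integrable infinite-dimensional covariate, where the Hessian is compact.

Section 2 relates entropy to spherical codes. Section 3 contains the counterexample, the limit theorem and the likelihood ratio statistic. Three proofs are deferred to the Appendix.

\subsection*{Notations}

We write $\rightsquigarrow$ for convergence in law, which in $\HH$ always refers to the norm topology. $B(\theta,r)$ is a closed ball, and $N(\eps,\Theta)$ is the least number of balls of radius $\eps$ that cover $\Theta$. A set is $\eps$-separated if distinct points of it are at distance at least $\eps$. We put $\|y\|_K=\sup_{v\in K}|\ip{y}{v}|$ and
\[
m_n=n^{\beta/2},\qquad K_n=\sqrt n\,(\Theta-\Theta)\cap B(0,1).
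\]
The set $K_n$ is convex and symmetric. The constant $C$ depends only on $\Theta$ and the model, and may change between occurrences.

\section{Spherical Codes and Metric Entropy}

The local quantity that matters is the number of almost orthogonal directions in which one can move a distance $r$ without leaving $\Theta$.

\begin{defn}[Spherical codes]
Let $\theta\in\Theta$, $r>0$ and $0<\eta<1$. An \emph{$\eta$-code at $(\theta,r)$} is a set $U$ of unit vectors such that $\theta+rU\subset\Theta$ and $\ip{u}{u'}\le\eta$ for distinct $u,u'\in U$. Let $A(\theta,r,\eta)$ be the supremum of the sizes of such codes. Condition $\condS$ holds at $\theta$ if, for some $\eta\in(0,1)$,
\[
\limsup_{r\downarrow0}\ r^\beta\log\big(1+A(\theta,r,\eta)\big)<\infty.
\]
\end{defn}

If $A(\theta,r,\eta)$ is finite and $U$ is a code of this size, then $U$ cannot be enlarged. Hence
\begin{equation}\label{eq:maximal}
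\|v\|=1,\ \ \theta+rv\in\Theta\quad\Longrightarrow\quad\ip{u}{v}\ge\eta\ \text{ for some }u\in U.
\end{equation}

\begin{prop}\label{prop:codes}
Let $0\le\beta\le1$. Then $\condE$ holds if and only if $\condS$ holds at every point of $\Theta$.
\end{prop}

\begin{proof}
A $\frac12$-code $U$ is $1$-separated. Thus $|U|\le N(r/3,\Theta)$, and $|U|\le3^d$ if $\Theta$ has dimension $d$. So $\condE$ implies $\condS$ everywhere.

Suppose that $\condE$ fails, and let $R_0$ be the diameter of $\Theta$. We claim that for each $k\ge1$ there are $\theta_k\in\Theta$ and $r_k\in(0,R_0]$ with
\begin{equation}\label{eq:bigcode}
r_k^\beta\log\big(1+A(\theta_k,r_k,2^{-k})\big)\ge4^k.
\end{equation}
If $\beta=0$, then $\Theta$ contains simplices, and so Euclidean balls, of every finite dimension. Orthonormal bases give the claim.

Let $\beta>0$ and suppose that the claim fails for some $k$. Put $\eta=2^{-k}$ and $a=(1-\eta^2/4)^{1/2}$. Given $\theta\in\Theta$ and $R\le R_0$, take an $\eta$-code $U$ of maximal size at $(\theta,R/2)$. If $y\in\Theta$ and $R/2<\|y-\theta\|\le R$, then \eqref{eq:maximal} gives $u\in U$ with $\ip{u}{y-\theta}\ge\eta R/2$. Consequently
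\[
\|y-\theta-\tfrac12\eta Ru\|^2\le R^2-\tfrac12\eta^2R^2+\tfrac14\eta^2R^2=a^2R^2.
\]
So $\Theta\cap B(\theta,R)$ is covered by $1+|U|\le\exp\{4^k(R/2)^{-\beta}\}$ balls of radius $aR$ with centers in $\Theta$. Iterating from $R=R_0$ and summing a geometric series, we get $\log N(a^jR_0,\Theta)=O(a^{-j\beta})$. This is $\condE$, a contradiction, and the claim follows.

Now put $\theta_0=\sum_{k\ge1}2^{-k}\theta_k\in\Theta$. If $\theta_k+r_ku\in\Theta$, then $\theta_0+2^{-k}r_ku\in\Theta$. Since $\beta\le1$, \eqref{eq:bigcode} yields
\[
(2^{-k}r_k)^\beta\log\big(1+A(\theta_0,2^{-k}r_k,2^{-k})\big)\ge2^k.
\]
As $A$ is nondecreasing in $\eta$, condition $\condS$ fails at $\theta_0$.
\end{proof}

\begin{rem*}
At a single point, $\condS$ does not require compactness. For a unit vector $e$, the truncated cone $\{\theta\in B(0,1):\ip{\theta}{e}\ge0.9\|\theta\|\}$ has $A(0,r,\frac12)\le1$.
\end{rem*}

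However large a code is, few of its members correlate with a given vector.

\begin{lem}\label{lem:few}
Let $0<a\le1$, let $U$ be an $(a^2/2)$-code, and let $\|y\|=1$. At most $2/a^2$ members $u$ of $U$ satisfy $\ip{y}{u}>a$.
\end{lem}

\begin{proof}
If $u_1,\dots,u_j$ do, then $j^2a^2\le\|u_1+\dots+u_j\|^2\le j+j^2a^2/2$.
\end{proof}

Under $\condE$ there is a constant $C_1$ such that, for all $n$ and $0<\eps\le1$,
\begin{equation}\label{eq:packing}
\text{an $\eps$-separated subset of $K_n$ has at most }\exp(C_1m_n/\eps)\text{ points}.
\end{equation}
For $\beta>0$ this holds because the number of points is at most $N(\eps/(6\sqrt n),\Theta)^2$ and $\beta\le1$. For $\beta=0$ it is the volume bound. The next lemma says that the constant in the exponent becomes arbitrarily small for a random subset that is almost orthogonal to each fixed vector. This is what lets us reach the critical entropy itself.

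\begin{lem}\label{lem:random}
Assume $\condE$ with $0<\beta\le1$. For $\eps\in(0,1]$ and $\kappa>0$ there is $\alpha\in(0,1]$ with the following property. Let $U_n$ be random $\eps$-separated subsets of $K_n$, each with countably many possible values, such that
\[
\sup_{u\in K_n}\PP\big(|\ip{u}{v}|>\alpha\text{ for some }v\in U_n\big)\to0.
\]
Then $\PP(|U_n|>\exp(\kappa m_n))\to0$.
\end{lem}

\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

\section{Asymptotic Normality in Norm}

After a translation we take $\theta_0=0$ in the notation below and in all proofs.

\subsection{Linearization of the Subdifferential}

For each $\theta$ choose $g(\theta,z)\in\partial\rho(\theta,z)$ measurable in $z$, for instance the subgradient of least norm. For $I\subset\{1,\dots,n\}$ define
\begin{align*}
H_I(t)&=\sum_{i\in I}\big[\rho(t/\sqrt n,Z_i)-\rho(0,Z_i)\big],\\
G_I(t)&=\frac1{\sqrt n}\sum_{i\in I}g(t/\sqrt n,Z_i)\in\partial H_I(t),\\
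R_I(t)&=G_I(t)-G_I(0)-\frac{|I|}{n}Vt,\\
D_I(c,v)&=H_I(c+v)-H_I(c)-\ip{G_I(c)}{v}\ge0.
\end{align*}
For the whole sample we write $H_n,G_n,R_n,D_n$. Then $\hat t_n=\sqrt n\,\hat\theta_n$ minimizes $H_n$ over $\sqrt n\,\Theta$ up to $o_P(1)$. Put $W_n=G_n(0)$. In a regular model $\EE g(0,Z)\in\partial F_0(0)=\{0\}$ and $\|g(0,Z)\|\le L(Z)$. The central limit theorem in $\HH$ therefore gives $W_n\rightsquigarrow W\sim N(0,\Sigma)$, where $\Sigma$ is the covariance of $g(0,Z)$.

We need two consequences of convexity. First, adding the subgradient inequalities
\begin{align*}
H_I(c+v)&\ge H_I(c+y)+\ip{G_I(c+y)}{v-y},\\
H_I(c+y)&\ge H_I(c)+\ip{G_I(c)}{y}
\end{align*}
gives, for all $c,v,y\in\HH$,
\begin{equation}\label{eq:probe}
D_I(c,v)\ge\frac{|I|}{n}\ip{Vy}{v-y}+\ip{R_I(c+y)-R_I(c)}{v-y}.
\end{equation}
Second, let $f$ be convex with $f(h)=f(0)+\frac12\ip{Vh}{h}+o(\|h\|^2)$, where $V$ is any bounded self-adjoint operator. Then
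\begin{equation}\label{eq:subdiff}
\sup_{w\in\partial f(h)}\|w-Vh\|=o(\|h\|).
\end{equation}
To see this, take a unit vector $u$ and expand the right side of $\eps\|h\|\ip{w}{u}\le f(h+\eps\|h\|u)-f(h)$. This gives $\ip{w-Vh}{u}\le\frac12\eps\|V\|\|h\|+o(\|h\|)$ uniformly in $u$, for each $\eps>0$.

The following lemma controls $R_I$ at exponentially many points at once.

\begin{lem}\label{lem:remainder}
Let the model be $p$-regular. There is $c_0>0$, depending only on the model, such that the following holds. Fix $M\ge1$ and $\lambda>0$, and put $\kappa(M,\lambda)=c_0\lambda^2/(M+\lambda)$. Uniformly over nonrandom $I\subset\{1,\dots,n\}$ and nonrandom finite sets $\mathcal T\subset B(0,M)$,
\begin{equation}\label{eq:rem1}
\PP\Big(\max_{t\in\mathcal T}\|R_I(t)\|>2\|L\|_2+2\lambda\Big)\le|\mathcal T|\exp\{-\kappa(M,\lambda)m_n\}+o(1).
\end{equation}
If $\condE$ holds, then also, with the same uniformity,
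\begin{gather}
\sup_{\|t\|\le M}\EE\|R_I(t)\|_{K_n}\to0,\label{eq:rem2}\\
\PP\Big(\max_{t\in\mathcal T}\|R_I(t)\|_{K_n}>2\lambda\Big)\le|\mathcal T|\exp\{-\kappa(M,\lambda)m_n\}+o(1).\label{eq:rem3}
\end{gather}
\end{lem}

\begin{proof}
See Appendix \ref{app:remainder}.
\end{proof}

\subsection{Root-$n$ Consistency and the Counterexample}

\begin{thm}\label{thm:rootn}
Let $\theta_0\in\Theta$ and $2\le p\le\infty$.
\begin{enumerate}
\item If $\condS$ holds at $\theta_0$, then $\sqrt n\|\hat\theta_n-\theta_0\|=O_P(1)$ for every M-estimator in every model that is $p$-regular at $\theta_0$.
\item If $\condS$ fails at $\theta_0$, there are a model that is $p$-regular at $\theta_0$ and sample sizes $n_k\to\infty$ such that, with probability at least $\frac12-o(1)$, the minimizer $\hat\theta_{n_k}$ of $F_{n_k}$ over $\Theta$ is unique and
\[
\sqrt{n_k}\,\|\hat\theta_{n_k}-\theta_0\|\ge\sqrt k.
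\]
In this model $V=\Id$, $F_0$ is strictly convex, and each $\partial\rho(\cdot,z)$ is Fr\'echet differentiable at $\theta_0$ with a derivative that does not depend on $z$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the first statement]
Take $\eta$ from $\condS$, and put $a=\eta/(2\|V^{-1}\|)$ and $b=a\eta$. Fix $M\ge1$. For large $n$, an $\eta$-code $U_n$ of maximal size at $(0,M/\sqrt n)$ has at most $\exp(Cm_n)$ points, with $C$ independent of $M$. For $u\in U_n$ put $y_u=aMV^{-1}u$, so that $\|y_u\|\le\eta M/2$.

Let $t\in\sqrt n\,\Theta$ with $\|t\|=M$. By \eqref{eq:maximal}, some $u\in U_n$ has $\ip{u}{t}\ge\eta M$, and then $\ip{Vy_u}{t-y_u}\ge bM^2/2$. Inequality \eqref{eq:probe} with $c=0$ gives
\[
H_n(t)\ge M\Big(\tfrac12bM-\|W_n\|-2\max_{u\in U_n}\|R_n(y_u)\|\Big).
\]
Apply \eqref{eq:rem1} with $\lambda=bM/20$. Then $\kappa(M,\lambda)=c'M$ with $c'>0$ independent of $M$. Apply also Chebyshev's inequality to the event $\|W_n\|>bM/10$. Outside an event of probability at most
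\[
\exp\{(C-c'M)m_n\}+100\|L\|_2^2/(bM)^2+o(1),
\]
all such $t$ satisfy $H_n(t)\ge M(bM/5-4\|L\|_2)$. For large $M$ this lower bound exceeds $1$, and the limit superior of the probability is as small as we wish, because $m_n\ge1$. Since $H_n(0)=0$, convexity extends the bound $H_n\ge1$ to all $t\in\sqrt n\,\Theta$ with $\|t\|\ge M$. Finally, $H_n(\hat t_n)\le o_P(1)$.
\end{proof}

In the counterexample, the curvature of $F_0$ at scale $r$ comes from observations of probability about $r^{2-\beta}$, which is as rare as the moment condition permits. When $n$ is about $r^{-2}$, the sample contains about $r^{-\beta}$ such observations. A code with many more than $\exp(r^{-\beta})$ points leaves room for a direction in which all of them are flat.

\begin{proof}[Proof of the second statement]
Choose a unit vector $e$ and $d>0$ with $de\in\Theta$. Write $\theta=se+x$ with $s\in\mathbb R$ and $x\perp e$, and put $v^\perp=v-\ip{v}{e}e$.

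\emph{Step 1: Scales.} For $k\ge1$, and numbers $r_k$ to be chosen, set
\[
\pi_k=\frac1{2k^5},\quad q_k=2^kr_k^{2-\beta},\quad n_k=\Big\lceil\frac{4k^4}{r_k^2}\Big\rceil,\quad J_k=\Big[\frac{1}{\sqrt{kn_k}},\frac{k}{\sqrt{n_k}}\Big].
\]
We choose recursively $r_k>0$ and a finite $(k^{-4}/2)$-code $U_k$ at $(0,r_k)$ such that
\begin{itemize}
\item[(i)] $r_k\le\min(8^{-k},d/2)$, and for $k\ge2$ we have $r_k<r_{k-1}$, $n_{k-1}q_k\le2^{-k}$ and $\max J_k<\min J_{k-1}$;
\item[(ii)] $|\ip{v}{e}|\le k^{-2}$ for all $v\in U_k$, and $|U_k|\ge k\pi_k^{-kn_kq_k}$.
\end{itemize}
Requirement (i) holds whenever $r_k$ is small enough. For (ii), note that $n_kq_k\le5k^42^kr_k^{-\beta}$. Since $\condS$ fails, for any $\Lambda$ there are arbitrarily small $r$ with $A(0,r,k^{-4}/2)>\exp(\Lambda r^{-\beta})$. By Lemma \ref{lem:few}, the condition on $\ip{v}{e}$ removes at most $4k^4$ vectors. So (ii) can be met by taking $\Lambda$ large.

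\emph{Step 2: Observations.} We have $q_k\le4^{-k}$. With probability $q_k$, let $Z=(k,S)$, where $S$ contains each member of $U_k$ independently with probability $\pi_k$. We call $k$ the level of $Z$. With the remaining probability let $Z=\ast$, of level $0$. The sample space is countable. For $x\perp e$ put
\[
\nu_{k,S}(x)=\sup\big\{\ip{y}{x}:\ y\perp e,\ \|y\|\le1,\ \ip{y}{v}\le k^{-2}\text{ for all }v\in S\big\}.
\]
This function is sublinear and $1$-Lipschitz, and $0\le\nu_{k,S}(x)\le\|x\|$. Moreover,
\begin{equation}\label{eq:nu}
\nu_{k,S}(v^\perp)\le k^{-2}\quad(v\in S),\qquad \PP_S\big(\nu_{k,S}(x)\ne\|x\|\big)\le2k^4\pi_k=\frac1k.
\end{equation}
The second bound follows from Lemma \ref{lem:few} with $y=x/\|x\|$.

Set $r_0=\infty$ and $h_k(t)=\int_{r_{k+1}}^{r_k}(t-b)_+\,db$ for $k\ge0$. Each $h_k$ is convex and nondecreasing, vanishes for $t\le r_{k+1}$, and has $h_k'(t)\le\min(r_k,t_+)$. Also $\sum_{k\ge1}h_k(t)=t_+^2/2$ for $t\le r_1$. Define nonnegative convex functions by $\psi_\ast=0$ and
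\[
\psi_{(k,S)}(\theta)=\frac1{q_k}h_k\Big(\nu_{k,S}(x)-\frac sk\Big)+h_{k-1}(\|x\|).
\]
The last term serves only to make $F_0$ strictly convex.

\emph{Step 3: Recording the sample.} Choose numbers $a(z)\in(1,2)$ that are linearly independent over $\mathbb Q$, and put $\xi(z)=a(z)-\EE a(Z)$. For a given sample size, the mean $\bar\xi$ of the $\xi(Z_i)$ determines the sample up to order. Call a sample of size $n_k$ \emph{good} if
\begin{itemize}
\item[(a)] no observation has level greater than $k$;
\item[(b)] some $v\in U_k$ belongs to $S$ for every observation $(k,S)$ of level $k$;
\item[(c)] $\bar\xi\in J_k$.
\end{itemize}
By (i), (a) fails with probability at most $2^{-k}$. By Markov's inequality, with probability at least $1-1/k$ there are at most $kn_kq_k$ observations of level $k$. Given such a number, (b) fails with probability at most $\exp(-|U_k|\pi_k^{kn_kq_k})\le\exp(-k)$. The variable $\xi(Z)$ is bounded, centered and nonconstant, so the probability of (c) tends to $\frac12$. Hence the sample is good with probability $\frac12+o(1)$.

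Let $\Xi$ be the set of values of $\bar\xi$ over all good samples and all $k$. It has finitely many points in each $J_k$, so each of its points is isolated. Each $\sigma\in\Xi$ determines $k$ and the sample. Fix a vector $v$ as in (b) for that sample, and put $x_\sigma=k\sigma v^\perp$. The definition of $n_k$ gives
\begin{equation}\label{eq:small}
\|x_\sigma\|\le k\sigma\le r_k/2\le1/16.
\end{equation}
With $\delta_\sigma=\min\{\sigma^4,\inf_{\sigma'\in\Xi\setminus\{\sigma\}}(\sigma-\sigma')^2\}>0$, define the link function
\[
\ell(\theta)=\sup_{\sigma\in\Xi}\Big[\delta_\sigma\|x-x_\sigma\|-\tfrac14(s-\sigma)^2\Big]_+.
\]
The function $\frac14s^2+\ell$ is the supremum of $\frac14s^2$ and of $1$-Lipschitz convex functions. So it is convex, and Lipschitz on bounded sets. For $\sigma'\ne\sigma$ we have $\delta_{\sigma'}\|x_\sigma-x_{\sigma'}\|\le(\sigma-\sigma')^2/8$. Therefore, for $\sigma\in\Xi$,
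\begin{equation}\label{eq:link}
\ell(\sigma e+x)=0\quad\Longleftrightarrow\quad x=x_\sigma.
\end{equation}
If $\|x\|\le\frac12$, the term indexed by $\sigma$ is at most $\sigma^4$, and it is positive only when $|s-\sigma|<2\sigma^2\le\sigma/2$. Thus $0\le\ell(\theta)\le16s^4$ near the origin.

The criterion function is
\[
\rho(\theta,z)=\tfrac12s^2-\xi(z)s+\ell(\theta)+\psi_z(\theta).
\]

\emph{Step 4: Regularity.} The function $\rho(\cdot,z)$ is convex. On any bounded set its Lipschitz constant is at most a constant, plus $2r_k/q_k$ if $z$ has level $k\ge1$. If $p=\infty$, then $r_k/q_k=2^{-k}$. If $p<\infty$, then $2-\beta=p/(p-1)$, so $q_k(r_k/q_k)^p=2^{-k(p-1)}$, which is summable. This proves the moment condition.

For the expansion, let $0<R=\|\theta\|\le r_1/2$ and $j=\min\{k\ge1:r_{k+1}<2R\}$. Then $j\to\infty$ as $R\to0$. Both $\|x\|$ and $\nu_{k,S}(x)-s/k$ are at most $2R$, and by \eqref{eq:nu} their mean absolute difference is at most $2R/k$. Hence
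\[
\Big|\sum_{k\ge1}\EE_Sh_k\Big(\nu_{k,S}(x)-\frac sk\Big)-\frac12\|x\|^2\Big|\le\sum_{k\ge j}h_k'(2R)\frac{2R}{k}\le\frac{4R^2}{j}.
\]
Also $\sum_{k\ge1}q_kh_{k-1}(\|x\|)\le4^{-j}R^2$. It follows that $F_0(\theta)=\frac12\|\theta\|^2+o(\|\theta\|^2)$.

The function $\sum_{k\ge1}q_kh_{k-1}$ is strictly increasing and strictly convex on $[0,\infty)$. So $\frac14s^2+\sum_{k\ge1}q_kh_{k-1}(\|x\|)$ is strictly convex on $\HH$, and $F_0$ is this function plus a convex one. Finally, each $\psi_z$ vanishes near $0$. By \eqref{eq:subdiff}, applied to $\rho(\cdot,z)+\xi(z)s$, the map $\partial\rho(\cdot,z)$ is Fr\'echet differentiable at $0$ with derivative $e\otimes e$.

\emph{Step 5: The minimizer.} Take a good sample of size $n_k$, and put $\sigma=\bar\xi$ and $\theta^\star=\sigma e+x_\sigma$. We check that $\psi_z(\theta^\star)=0$ for each observation $z=(l,S)$. By (a), $l\le k$, so $h_{l-1}(\|x_\sigma\|)=0$ by \eqref{eq:small}. If $l<k$, the argument of $h_l$ is at most $r_k\le r_{l+1}$. If $l=k$, it is at most $k\sigma k^{-2}-\sigma/k=0$, by (b) and \eqref{eq:nu}. Now
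\[
F_{n_k}(\theta)+\tfrac12\sigma^2=\tfrac12(s-\sigma)^2+\ell(\theta)+\frac1{n_k}\sum_{i}\psi_{Z_i}(\theta)
\]
is a sum of nonnegative terms. By \eqref{eq:link}, it vanishes at $\theta^\star$ and nowhere else.

The point $\theta^\star$ is the midpoint of $2k\sigma v$ and $2\sigma(1-k\ip{v}{e})e$. By (i), (ii) and \eqref{eq:small}, these lie on the segments $[0,r_kv]$ and $[0,de]$. Hence $\theta^\star\in\Theta$. Lastly,
\[
\|\theta^\star\|^2=\sigma^2+k^2\sigma^2(1-\ip{v}{e}^2)\ge k^2\sigma^2\ge k/n_k.\qedhere
\]
\end{proof}

\begin{rem*}
Assumptions A--C of \citet{Takanashi} ask that $\partial\rho(\cdot,z)$ be differentiable at $\theta_0$ with an essentially bounded derivative, that subgradients be square integrable and obey the central limit theorem at $\theta_0$, and that $\Theta$ be weakly compact. The model above has all these properties. Mosco convergence identifies the weak cluster points of $\hat t_n$, so the passage to minimizers in that paper needs $\|\hat t_n\|=O_P(1)$. Theorem \ref{thm:rootn} shows that this bound does not follow from Assumptions A--C, and says at which points it follows from $p$-regularity.
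\end{rem*}

\subsection{The Limit Distribution}

The main step is to show that the empirical objective is curved in every feasible direction. The curvature that we obtain may be much smaller than that of $F_0$.

\begin{prop}\label{prop:curved}
Assume $\condE$, and let the model be $p$-regular with $V=\Id$. For $M\ge1$ and $\delta\in(0,1)$ there is $\gamma>0$ such that, for every fixed $c\in B(0,M)$,
\[
\PP\big(D_n(c,v)\ge\gamma\text{ for all }v\in K_n\text{ with }\|v\|=\delta\big)\to1.
\]
\end{prop}

\begin{proof}
Split the sample into parts $I_1,I_2$, each of size at least $n/3$. Then $D_n=D_{I_1}+D_{I_2}$, and both terms are nonnegative. If $v,y\in K_n$ and $\ip{y}{v-y}\ge0$, then \eqref{eq:probe} gives, for $I=I_1,I_2$,
\begin{equation}\label{eq:half}
D_I(c,v)\ge\tfrac13\ip{y}{v-y}-2\|R_I(c+y)\|_{K_n}-2\|R_I(c)\|_{K_n}.
\end{equation}
Put $\lambda=\delta^2/256$ and $\kappa=\kappa(M+1,\lambda)/2$. If $\beta>0$, take $\alpha$ from Lemma \ref{lem:random} for this $\kappa$ and $\eps=\delta/2$. If $\beta=0$, take $\alpha=1$. Set $\gamma=\min(\alpha^2/24,\delta^2/32)$.

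By continuity it suffices to consider $v$ in a countable dense subset of $\{v\in K_n:\|v\|=\delta\}$. Let $\mathcal C_n$ be the set of those $v$ in this subset for which $D_{I_1}(c,v)<\gamma$. Select a maximal $(\delta/2)$-separated set $U_n\subset\mathcal C_n$ greedily along a fixed enumeration. It is finite, is a measurable function of the first part of the sample, and has countably many possible values.

\emph{The first part makes $U_n$ small.} Let $\beta>0$ and fix $u\in K_n$. If some $v\in\mathcal C_n$ has $|\ip{u}{v}|>\alpha$, then one of $y=\pm\alpha u/2$ has $\ip{y}{v-y}\ge\alpha^2/4$. By \eqref{eq:half}, this forces
\[
\|R_{I_1}(c+\alpha u/2)\|_{K_n}+\|R_{I_1}(c-\alpha u/2)\|_{K_n}+\|R_{I_1}(c)\|_{K_n}\ge\alpha^2/48.
\]
By \eqref{eq:rem2}, the probability of this event tends to zero uniformly in $u$. Lemma \ref{lem:random} now shows that $|U_n|\le\exp(\kappa m_n)$ with probability tending to one. If $\beta=0$, then $|U_n|$ is bounded by \eqref{eq:packing}.

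\emph{The second part is curved on $\mathcal C_n$.} Condition on the first part, and let $\mathcal T=\{c\}\cup(c+\frac12U_n)$. With probability tending to one,
\[
\max_{t\in\mathcal T}\|R_{I_2}(t)\|_{K_n}\le2\lambda.
\]
This follows from \eqref{eq:rem3} if $\beta>0$, and from \eqref{eq:rem2} if $\beta=0$. Each $v\in\mathcal C_n$ is within $\delta/2$ of some $u\in U_n$, so that $\ip{u}{v}\ge7\delta^2/8$. For $y=u/2$ we get $\ip{y}{v-y}\ge3\delta^2/16$. Then \eqref{eq:half} yields
\[
D_{I_2}(c,v)\ge\delta^2/16-8\lambda=\delta^2/32\ge\gamma.
\]
Outside $\mathcal C_n$ we have $D_{I_1}(c,v)\ge\gamma$ by definition.
\end{proof}

Let $T$ be the tangent cone of $\Theta$ at $\theta_0$, that is, the closure of the increasing union $\bigcup_n\sqrt n(\Theta-\theta_0)$. Put
\[
Q(w,t)=\ip{w}{t}+\tfrac12\ip{Vt}{t},\qquad\tau(w)=\arg\min_{t\in T}Q(w,t).
\]

\begin{thm}\label{thm:main}
Let $\Theta$ be nonempty, bounded, closed and convex, and let $2\le p\le\infty$. The following statements are equivalent.
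\begin{enumerate}
\item $\condE$ holds.
\item In every model that is $p$-regular at a point $\theta_0\in\Theta$, every M-estimator satisfies
\begin{gather*}
\|\sqrt n(\hat\theta_n-\theta_0)-\tau(W_n)\|=o_P(1),\\
n[F_n(\hat\theta_n)-F_n(\theta_0)]=\min_{t\in T}Q(W_n,t)+o_P(1).
\end{gather*}
In particular, $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow\tau(W)$.
\item In every model that is $p$-regular at a point $\theta_0\in\Theta$, some exact M-estimator satisfies $\sqrt n\|\hat\theta_n-\theta_0\|=O_P(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 2 implies 3. Statement 3 implies 1, by Proposition \ref{prop:codes} and the second part of Theorem \ref{thm:rootn}. We show that 1 implies 2.

Passing to the equivalent inner product $\ip{V\cdot}{\cdot}$ replaces $g$ by $V^{-1}g$ and preserves the hypotheses and conclusions. So assume $V=\Id$. Then $\tau(w)$ is the projection of $-w$ on $T$. The map $\tau$ is $1$-Lipschitz, both $\|\tau(w)\|$ and $\|w+\tau(w)\|$ are at most $\|w\|$, and
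\begin{equation}\label{eq:vi}
\ip{w+\tau(w)}{t-\tau(w)}\ge0\qquad(t\in T).
\end{equation}

The sequence $W_n$ is tight. It therefore suffices to work on the event $W_n\in\mathcal K$, for a compact set $\mathcal K\subset B(0,M-1)$. Fix $\delta\in(0,1)$, take $\gamma$ from Proposition \ref{prop:curved}, and choose $\chi>0$ with $4M\chi\le\min(\gamma/2,\delta)$. Take a finite $\chi$-net of $\mathcal K$. For each point $w$ of the net, fix $c_w\in\bigcup_n\sqrt n\,\Theta$ with $\|c_w-\tau(w)\|\le\chi$. For large $n$ all the $c_w$ lie in $\sqrt n\,\Theta$. With probability tending to one, they all satisfy $\|R_n(c_w)\|_{K_n}\le\chi$ and the bound of Proposition \ref{prop:curved}.

On this event, pick $w$ with $\|W_n-w\|\le\chi$ and write $c=c_w$. If $c+v\in\sqrt n\,\Theta$ and $\|v\|\le\delta$, then $v\in K_n$. Since $G_n(c)=W_n+c+R_n(c)$, \eqref{eq:vi} gives
\[
\ip{G_n(c)}{v}\ge\ip{w+\tau(w)}{v}-3\chi\ge\ip{w+\tau(w)}{\tau(w)-c}-3\chi\ge-4M\chi.
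\]
Thus
\begin{equation}\label{eq:growth}
H_n(c+v)-H_n(c)\ge D_n(c,v)-4M\chi.
\end{equation}
The right side is at least $\gamma/2$ when $\|v\|=\delta$. By convexity, $H_n(t)\ge H_n(c)+\gamma/2$ for all $t\in\sqrt n\,\Theta$ with $\|t-c\|\ge\delta$. So, outside an event of vanishing probability, $\|\hat t_n-c\|<\delta$ and
\[
\|\hat t_n-\tau(W_n)\|\le\delta+2\chi\le2\delta.
\]
This proves the first assertion.

For the optimal value, \eqref{eq:growth} now gives $-\delta\le H_n(\hat t_n)-H_n(c)\le o_P(1)$. For each integer $J\ge1$, convexity gives
\[
\frac1J\sum_{j=0}^{J-1}\ip{G_n(jc/J)}{c}\le H_n(c)\le\frac1J\sum_{j=1}^{J}\ip{G_n(jc/J)}{c}.
\]
Since $c/M\in K_n$, \eqref{eq:rem2} shows that these bounds equal $Q(W_n,c)\mp\|c\|^2/(2J)+o_P(1)$. Hence $H_n(c)=Q(W_n,c)+o_P(1)$ for each of the finitely many $c_w$. Finally, $|Q(W_n,c)-Q(W_n,\tau(W_n))|\le4M\chi\le\delta$, and $\delta$ was arbitrary.
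\end{proof}

\begin{example*}[Sobolev ellipsoid, continued]
For $p>2$, the statements of Theorem \ref{thm:main} hold on $\Theta^{(a)}$ if and only if $a\ge(p-1)/(p-2)$. For $p=2$ they hold for no $a$. Suppose that they hold and that $\sum_jj^{2a}\theta_{0,j}^2<1$. Then $T=\ell_2$, and
\[
\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,V^{-1}\Sigma V^{-1}).
\]
\end{example*}

\begin{example*}[Shape constraints]
Let $p=\infty$. The nondecreasing functions from $[0,1]$ to $[0,1]$ have entropy $O(1/\eps)$ in $L_2[0,1]$ \citep[Theorem 2.7.5]{vdVW}, so the limit theorem holds in every $\infty$-regular model on this set. The distribution functions on the unit square have $L_2$ entropy of order $\eps^{-1}\log^{3/2}(1/\eps)$ \citep{Blei}. Because of this logarithmic factor, their closure carries an $\infty$-regular model in which $\sqrt n$-consistency fails.
\end{example*}

\subsection{Likelihood Ratio Statistic and Uniform Convergence}

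The familiar limit of the likelihood ratio statistic, considered in Hilbert space by \citet[Section 3.3]{Takanashi}, is valid under the entropy condition.

\begin{cor}
Assume $\condE$, and let the model be $p$-regular at $\theta_0$. Let $\Theta_0\subset\Theta$ be a closed convex set that contains $\theta_0$, with tangent cone $T_0$ there. Then
\begin{multline*}
2n\Big[\inf_{\Theta_0}F_n-\inf_\Theta F_n\Big]\\
\rightsquigarrow\inf_{t\in T_0}\|V^{-1/2}W+V^{1/2}t\|^2-\inf_{t\in T}\|V^{-1/2}W+V^{1/2}t\|^2.
\end{multline*}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} to $\Theta_0$ and to $\Theta$, with the same $W_n$. Complete the square in $Q$ and use the continuous mapping theorem.
\end{proof}

At the critical entropy, the minimizer and the minimum converge even when the objective function does not converge uniformly.

\begin{prop}\label{prop:uniform}
Let $\Theta$ be symmetric about $\theta_0$, and suppose that
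\[
0<\limsup_{\eps\downarrow0}\eps\log N(\eps,\Theta)<\infty.
\]
There are a model that is $\infty$-regular at $\theta_0$ and constants $M,c>0$ such that, along a sequence of sample sizes, with probability tending to one,
\[
\sup\big\{H_n(t)-Q(W_n,t):\ t\in\sqrt n(\Theta-\theta_0),\ \|t\|\le M\big\}\ge c.
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

\begin{example*}[Sobolev ellipsoid, continued]
On $\Theta^{(1)}$ with $\theta_0=0$, both Theorem \ref{thm:main} and Proposition \ref{prop:uniform} apply. Every $\infty$-regular model has an asymptotically normal M-estimator, but in some of these models the local quadratic approximation is not uniform.
\end{example*}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:random}}\label{app:random}

Choose an integer $k$ with $\sqrt k>4C_1/(\kappa\eps)$, and put $\alpha=\eps^2/(16k)$. Suppose that $\PP(|U_n|>\exp(\kappa m_n))$ stays away from zero along a subsequence. Condition $U_n$ on this event. The hypothesis of the lemma remains true for the conditional law.

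Take independent copies $U^1,\dots,U^k$ from this law. Delete $u$ from $U^j$ if $|\ip{u}{v}|>\alpha$ for some $v$ in one of the other original copies. By independence and the hypothesis, the expected fraction deleted from each copy tends to zero. So for large $n$ there is a realization in which each copy keeps at least $q=\lceil\frac12\exp(\kappa m_n)\rceil$ points. Keep exactly $q$ points of each, and consider the $q^k$ tuples $(u_1,\dots,u_k)$ with $u_j$ taken from the $j$th set.

At most $2^kq^{k/2}$ tuples differ from a given one in at most $k/2$ places. The Gilbert--Varshamov greedy selection therefore gives at least $2^{-k}q^{k/2}$ tuples, any two of which differ in more than $k/2$ places. For two such tuples,
\[
\Big\|\sum_{j=1}^k(u_j-u_j')\Big\|^2\ge\frac{k\eps^2}2-4k^2\alpha=\frac{k\eps^2}4.
\]
The averages $k^{-1}\sum_ju_j$ lie in the convex set $K_n$ and are $\eps/(2\sqrt k)$-separated. By \eqref{eq:packing},
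\[
\frac k2(\kappa m_n-\log2)-k\log2\le\frac{2C_1\sqrt k}{\eps}\,m_n.
\]
Since $m_n\to\infty$, this contradicts the choice of $k$.\qed

\subsection{Proof of Lemma \ref{lem:remainder}}\label{app:remainder}

We use the following inequality of \citet{Bousquet}. Let $\mathcal F$ be a countable class of functions with $\EE f(Z)=0$ and $|f|\le\omega$. Put $\Gamma=\sup_{f\in\mathcal F}\sum_{i\in I}f(Z_i)$ and $\sigma^2=|I|\sup_{f\in\mathcal F}\EE f(Z)^2$. Then
\begin{equation}\label{eq:bousquet}
\PP(\Gamma\ge\EE\Gamma+\lambda)\le\exp\Big(-\frac{\lambda^2}{2\sigma^2+4\omega\EE\Gamma+2\omega\lambda/3}\Big).
\end{equation}

\emph{A first moment bound.} The function $\phi(\theta,z)=\rho(\theta,z)-\rho(0,z)-\ip{g(0,z)}{\theta}$ is nonnegative and convex, and $g(\theta,z)-g(0,z)$ is a subgradient of it at $\theta$. Hence, for a unit vector $u$ and $r>0$,
\[
r\,|\ip{g(\theta,z)-g(0,z)}{u}|\le\phi(\theta+ru,z)+\phi(\theta-ru,z).
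\]
If $\|\theta\|\le r$ and $r$ is small, the right side has expectation at most $Cr^2$ by \eqref{eq:quad}. Fix $\|t\|\le M$ and write $\Delta=g(t/\sqrt n,Z)-g(0,Z)$. For $n$ large, depending on $M$ but not on $t$, we obtain
\begin{equation}\label{eq:first}
\|\Delta\|\le2L,\qquad\EE|\ip{\Delta}{u}|\le CMn^{-1/2}\|u\|\quad(u\in\HH).
\end{equation}

\emph{Truncation.} Put $b_n=\|L\|_p\sqrt n/m_n$ and
\[
X=\Delta\ind\{L\le b_n\},\qquad Y=\frac1{\sqrt n}\sum_{i\in I}(X_i-\EE X).
\]
Since $\EE\Delta\in\partial F_0(t/\sqrt n)$, \eqref{eq:subdiff} gives $\|\sqrt n\,\EE\Delta-Vt\|=o(1)$ uniformly in $t$. Therefore $\|R_I(t)-Y\|\le\zeta_n$, where
\[
\zeta_n=o(1)+\frac2{\sqrt n}\sum_{i=1}^n\Big(L(Z_i)\ind\{L(Z_i)>b_n\}+\EE L\ind\{L>b_n\}\Big)
\]
does not depend on $t$ or $I$. If $p=\infty$, the sum vanishes almost surely. If $p<\infty$, then $b_n^{p-1}=\|L\|_p^{p-1}\sqrt n$, and
\[
\sqrt n\,\EE L\ind\{L>b_n\}\le\|L\|_p^{1-p}\,\EE L^p\ind\{L>b_n\}\to0.
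\]
In both cases $\EE\zeta_n\to0$.

\emph{Concentration.} Let $K\subset B(0,1)$. Apply \eqref{eq:bousquet} to the functions $\pm n^{-1/2}\ip{X-\EE X}{v}$, with $v$ in a countable dense subset of $K$. We may take $\omega=4b_n/\sqrt n\le C/m_n$. By \eqref{eq:first},
\[
\sigma^2\le2b_n\sup_{v\in K}\EE|\ip{\Delta}{v}|\le CM/m_n,\qquad\EE\Gamma\le\EE\|Y\|\le2\|L\|_2.
\]
For a suitable $c_0$ it follows that
\[
\PP\big(\|Y\|_K\ge\EE\|Y\|_K+\lambda\big)\le\exp\{-\kappa(M,\lambda)m_n\}.
\]
A union bound with $K=B(0,1)$ proves \eqref{eq:rem1}. Likewise, \eqref{eq:rem2} and \eqref{eq:rem3} follow once we show that $\EE\|Y\|_{K_n}\to0$, uniformly in $t$ and $I$.

\emph{The expectation.} Fix $b>0$ and $\eps\in(0,1]$. Put $X'=X\ind\{L\le b\}$, and define $Y'$ from $X'$ as $Y$ was defined from $X$. The operator $\EE X'\otimes X'$ has trace at most $4b^2$. Let $\Pi$ be the projection on the span of its eigenvectors with eigenvalue greater than $n^{-3/4}$. The rank of $\Pi$ is at most $4b^2n^{3/4}$. Let $\mathcal N$ be a maximal $\eps$-separated subset of $K_n$, so that $\log|\mathcal N|\le C_1\sqrt n/\eps$ by \eqref{eq:packing}. Then
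\begin{equation}\label{eq:four}
\|Y\|_{K_n}\le\|Y-Y'\|+\eps\|Y'\|+\|\Pi Y'\|+\max_{v\in\mathcal N}|\ip{(\Id-\Pi)Y'}{v}|.
\end{equation}
The first two terms have total expectation at most $2(\EE L^2\ind\{L>b\})^{1/2}+2\eps\|L\|_2$.

For the third term, let $\mathbf g$ be an independent standard Gaussian vector in the range of $\Pi$. By \eqref{eq:first},
\[
\EE\|\Pi X'\|=\sqrt{\pi/2}\;\EE|\ip{X'}{\mathbf g}|\le CMn^{-1/2}\,\EE\|\mathbf g\|\le CMb\,n^{-1/8}.
\]
Hence $\EE\|\Pi Y'\|^2\le\EE\|\Pi X'\|^2\le2b\,\EE\|\Pi X'\|\to0$.

For the last term, each variable $\chi=\pm\ip{(\Id-\Pi)(X'-\EE X')}{v}$ is centered, is bounded by $4b$, and has variance at most $n^{-3/4}$. For any fixed $a>0$, this gives $\log\EE\exp(a\chi)\le a^2\exp(4ab)n^{-3/4}$. By Jensen's inequality, the last term of \eqref{eq:four} has expectation at most
\[
\frac{\log(2|\mathcal N|)+a^2\exp(4ab)\,n^{1/4}}{a\sqrt n}\le\frac{C_1}{a\eps}+o(1).
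\]
All these bounds are uniform in $t$ and $I$. Let $n\to\infty$, then $a\to\infty$, and finally $\eps\to0$ and $b\to\infty$.\qed

\subsection{Proof of Proposition \ref{prop:uniform}}\label{app:uniform}

Let $P(r)$ be the largest size of an $(r/4)$-separated subset of $\Theta\cap B(0,r)$. By symmetry, $(y-\theta)/2\in\Theta$ for all $y,\theta\in\Theta$. So $\Theta\cap B(\theta,2r)$ is covered by at most $P(r)$ balls of radius $r/2$ with centers in $\Theta$. If $r\log P(r)\to0$, iteration would give $\eps\log N(\eps,\Theta)\to0$, contrary to the hypothesis. Also, an $(r/4)$-separated set has at most one point of norm less than $r/8$. Hence there are $c_1>0$, radii with $r_1\le\frac14$ and $r_{k+1}\le r_k/(64k)$, and finite $(r_k/4)$-separated sets $U_k\subset\Theta$ such that
\[
r_k/8\le\|u\|\le r_k\quad(u\in U_k),\qquad|U_k|\ge\exp(c_1/r_k).
\]

Put $h_k(t)=\int_{2r_{k+1}}^{2r_k}(t-b)_+\,db$ and $\varphi(\theta)=(1-\|\theta\|^2)_+^3$. For signs $\varsigma\in\{-1,1\}^{U_k}$ define
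\[
f_{k,\varsigma}(\theta)=h_k(\|\theta\|)+c_2r_k^2\sum_{u\in U_k}\varsigma_u\,\varphi\Big(\frac{16(\theta-u)}{r_k}\Big).
\]
Choose the absolute constant $c_2>0$ so that each of the added bumps has a Hessian of norm at most $\frac12$. The bumps have disjoint supports in the shell $r_k/16\le\|\theta\|\le17r_k/16$. On this shell $h_k(\|\theta\|)=\frac12(\|\theta\|-2r_{k+1})^2$, whose Hessian is at least $\frac12\Id$. So $f_{k,\varsigma}$ is convex and $3r_k$-Lipschitz. It vanishes near $0$, and is therefore nonnegative.

With probability $r_k$, let the criterion be $f_{k,\varsigma}/r_k$, with independent fair signs. With the remaining probability let it be zero. Then $F_0(\theta)=\frac12\|\theta\|^2$ near $0$, the model is $\infty$-regular, and $W_n=0$. (Adding an independent bounded centered linear term makes $W_n$ nonzero and leaves $H_n-Q(W_n,\cdot)$ unchanged.)

Take $n_k=\lfloor c_1/(2r_k^2)\rfloor$. The number $\mu_k$ of observations with index $k$ satisfies $\mu_k/(n_kr_k)\to1$ in probability, so $|U_k|2^{-\mu_k}\to\infty$ in probability. With probability tending to one, some $u\in U_k$ therefore has sign $+1$ in all these observations. The point $t=\sqrt{n_k}\,u$ is feasible, has $\|t\|^2\le c_1/2$, and satisfies
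\[
H_{n_k}(t)\ge\frac{\mu_k}{r_k}\Big[\tfrac12(\|u\|-2r_{k+1})^2+c_2r_k^2\Big]=\tfrac12\|t\|^2+\tfrac12c_1c_2+o_P(1).
\]
This proves the proposition with $M=\sqrt{c_1}$ and $c=c_1c_2/4$.\qed

\begin{thebibliography}{99}

\bibitem[Aronna et al.(2026)]{Aronna}
Aronna, M. S., J. M. Machado and O. Sierra (2026): Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831.

\bibitem[Blei et al.(2007)]{Blei}
Blei, R., F. Gao and W. V. Li (2007): Metric entropy of high dimensional distributions. \emph{Proc. Amer. Math. Soc.} 135, 4009--4018.

\bibitem[Bousquet(2002)]{Bousquet}
Bousquet, O. (2002): A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500.

\bibitem[Brunel(2025)]{Brunel}
Brunel, V.-E. (2025): Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

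\bibitem[Burla and Livni(2026)]{BurlaLivni}
Burla, T. and R. Livni (2026): All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

\bibitem[Carmon et al.(2023)]{Carmon}
Carmon, D., R. Livni and A. Yehudayoff (2023): The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

\bibitem[Feldman(2016)]{Feldman}
Feldman, V. (2016): Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

\bibitem[Haberman(1989)]{Haberman}
Haberman, S. J. (1989): Concavity and estimation. \emph{Ann. Statist.} 17, 1631--1661.

\bibitem[Hjort and Pollard(1993)]{HjortPollard}
Hjort, N. L. and D. Pollard (1993): Asymptotics for minimisers of convex processes. Research report, University of Oslo.

\bibitem[Milz(2021)]{Milz}
Milz, J. (2021): Sample average approximations of strongly convex stochastic programs in Hilbert spaces. arXiv:2104.05114.

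\bibitem[Niemiro(1992)]{Niemiro}
Niemiro, W. (1992): Asymptotics for M-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1514--1533.

\bibitem[Pollard(1991)]{Pollard}
Pollard, D. (1991): Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Shalev-Shwartz et al.(2009)]{SSSS}
Shalev-Shwartz, S., O. Shamir, N. Srebro and K. Sridharan (2009): Stochastic convex optimization. \emph{Proceedings of COLT 2009}.

\bibitem[Takanashi(2017)]{Takanashi}
Takanashi, K. (2017): Local asymptotic normality of infinite-dimensional concave extended linear models. Keio-IES Discussion Paper DP2017-012.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Zhang et al.(2017)]{Zhang}
Zhang, L., T. Yang and R. Jin (2017): Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. arXiv:1702.02030.

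\end{thebibliography}

\end{document}
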